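# Finite-sample specification tests in approximate Bayesian computation with Gaussian summaries and an arbitrary binding function

Claude

*Autonomous unpublished manuscript*

## Abstract

The chi-squared specification test for approximate Bayesian computation has been justified as a large-sample limit in smooth, identified models. We give a finite-sample theory that needs neither smoothness nor identification. Suppose that the $k$ observed summaries are Gaussian with known covariance. For every measurable binding function, every prior and every real $p\in[0,k)$, the minimum distance statistic is stochastically smaller than a noncentral chi-squared variable on $k-p$ degrees of freedom. The noncentrality, which may be infinite, is twice the logarithm of a ratio of rescaled Gaussian-kernel acceptance rates. The bound is attained for integer $p$. The statistic based on the posterior mean of the binding function obeys a corresponding bound with an explicitly enlarged critical value. It also obeys a two-sided tail approximation when the Occam factor is locally almost proportional to a power of the tolerance. These results give a test that selects its own degrees of freedom. Its size exceeds the nominal level by at most a chosen localization error plus the error of the Gaussian approximation. In regular models, with vanishing tolerance, it is asymptotically equivalent to the usual test.

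## 1. Introduction

Approximate Bayesian computation replaces the likelihood by comparisons between observed and simulated summary statistics, and so applies to any model from which data can be drawn. Its behaviour is governed by the binding function $b(\theta)$, the limit of the simulated summaries. When the observed summaries converge to a point in the range of $b$, the method has familiar large-sample properties under regularity conditions (Frazier et al., 2018; Li and Fearnhead, 2018). When they do not, its output can be badly misleading (Frazier et al., 2020).

Ramírez-Hassan and Frazier (2022) proposed to distinguish the two cases by a quadratic form in the difference between observed and fitted summaries. With $k$ summaries and $k_\theta$ parameters, their statistic converges to a chi-squared variable on $k-k_\theta$ degrees of freedom, so its null distribution need not be simulated. The argument linearizes $b$. It requires $b$ to be injective and differentiable, with a Jacobian of full rank at an interior point. These properties are hard to verify for a simulator, and the limit can change when they fail (Drton, 2009). Nor does the limit indicate whether a given sample is large enough. In the ecological example of that paper, a true model is rejected in up to 36% of replications at a nominal level of 5%.

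Several remedies are available. Referring the minimum distance to $\chi^2_k$ is valid regardless of identification, but gives no credit for fitting (Stock and Wright, 2000). Critical values can be simulated over the parameter space (Dufour, 2006; Zhao, 2026), or obtained by conditional resampling when the likelihood is available (Barber and Janson, 2022; Bhaduri et al., 2025). The closest analytic result is due to Andrews and Mikusheva (2016), who bound the minimum distance statistic for Gaussian summaries when the model is a smooth manifold of bounded curvature. In geometry, chi-squared bounds on the distance from a Gaussian vector are known for some fibre of any continuous map (Gromov, 2003) and for every complex-analytic zero set (Klartag, 2018). None of these analytic bounds applies to the range of an arbitrary binding function.

We show that acceptance rates can take the place of derivatives. Standardize the observed summaries to $X$ and the binding function to $\mu(\theta)$. Let $A_s(x)$ be the acceptance rate of a Gaussian kernel with variance $s$ centred at $x$. If $X\sim N(\mu_0,I_k)$, then for every real $p\in[0,k)$,

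$$
\inf_\theta\|X-\mu(\theta)\|^2\ \le_{\rm st}\ \chi^2_{k-p}(\lambda),
\qquad
\lambda=2\log\frac{\sup_{x}\sup_{0<s\le1}s^{-p/2}A_s(x)}{A_1(\mu_0)}. \tag{1}
$$

Here $\le_{\rm st}$ is the usual stochastic order and $\lambda\in[0,\infty]$ is the noncentrality. Nothing is assumed about the binding function beyond measurability. The count of parameters is replaced by the rate at which acceptance falls as the tolerance shrinks, and departures from that rate are charged to $\lambda$.

We prove local and positive-tolerance versions of (1), which cover a posterior mean statistic. A two-sided version holds under a further stability condition. We then construct a test whose size is controlled for every binding function, up to explicit localization and Gaussian approximation errors. Under the usual regularity conditions, and with vanishing tolerance, it is asymptotically equivalent to the test of Ramírez-Hassan and Frazier (2022).

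The bounds follow from one identity, which compares the log acceptance rate along a Brownian path with a squared Bessel process. Proving Gaussian inequalities by monotonicity along the heat flow is a method associated with Bakry and Ledoux (1996). The gradient bound we use has relatives in Hamilton (1993) and Jiang and Zhang (2009). The supremum in (1) resembles the entropy of Colding and Minicozzi (2012), and Thompson (2016) studies heat kernels integrated over smooth submanifolds.

## 2. Acceptance rates in approximate Bayesian computation

A sample $y$ of size $n$ is reduced to summaries $\eta(y)\in\mathbb R^k$ with centre $b_0$. The model has parameter $\theta\in\Theta$, prior $\Pi$ and binding function $b$. The set $\Theta$ may be any measurable space, and $b$ any measurable map. We wish to test
$$
\mathrm H_0:\ \inf_{\theta\in\Theta}\|b(\theta)-b_0\|=0 .
$$
Fix a positive-definite matrix $V$, which stands for the covariance of $n^{1/2}\eta(y)$, and put
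$$
X=n^{1/2}V^{-1/2}\eta(y),\qquad \mu(\theta)=n^{1/2}V^{-1/2}b(\theta),\qquad \mu_0=n^{1/2}V^{-1/2}b_0 .
$$
Let $M$ be the closure of $\mu(\Theta)$, so that $\mathrm H_0$ states that $\mu_0\in M$.

Suppose that a prior draw is accepted with probability $\exp\{-\|x-\mu(\theta)\|^2/(2s)\}$. The acceptance rate is
$$
A_s(x)=\int\exp\left\{-\frac{\|x-\mu(\theta)\|^2}{2s}\right\}\Pi(\mathrm d\theta),
$$
and we write $\Pi_s(\cdot\mid x)$ for the law of the accepted draws. Improper priors are allowed if $A_s(x)$ is always positive and finite.

The same quantities arise from simulated summaries. If their standardized average over $N$ pseudo-data sets is Gaussian with mean $\mu(\theta)$ and covariance $I_k/N$, a Gaussian kernel of bandwidth $h$ gives the posterior $\Pi_s(\cdot\mid x)$ with $s=h^2+1/N$. Its acceptance rate is $(h^2/s)^{k/2}A_s(x)$. Thus $s=1$ corresponds to the ordinary algorithm with negligible tolerance. This is only an interpretation, and our results assume nothing about the law of the simulated summaries.

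Let $\bar\mu_s(x)$ be the mean of $\mu(\theta)$ under $\Pi_s(\cdot\mid x)$. We study the statistics
$$
\mathcal J_s(x)=\|x-\bar\mu_s(x)\|^2\quad(s>0),\qquad \mathcal J_0(x)=\inf_\theta\|x-\mu(\theta)\|^2 .
$$
Under the interpretation above, $\mathcal J_1(X)$ is the statistic of Ramírez-Hassan and Frazier (2022) with one change. The fitted summaries are the posterior mean of $b(\theta)$, rather than the value of $b$ at the posterior mean of $\theta$. Without identification some such change is needed. If $b(\theta)=(\theta^2,0)$, the prior is uniform on $(-1,1)$ and $\theta_0=1/2$, the posterior mean of $\theta$ is zero. The original statistic then diverges although the model is correct.

Define
$$
F_s(x)=A_s(x)\exp\{\mathcal J_s(x)/(2s)\}.
$$
This is the marginal likelihood divided by the likelihood at the fitted summaries, a version of the Occam factor of MacKay (1992). We show in the Appendix that
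$$
A_s(x)\le F_s(x)\le A_s\{\bar\mu_s(x)\}. \tag{2}
$$
For $t\ge0$, $0\le p<k$, $z\in\mathbb R^k$ and $0<R\le\infty$, let
$$
K_p(z,R)=\sup\{s^{-p/2}F_s(x):\ t<s\le1+t,\ \|x-z\|\le R\},
$$
$$
\lambda_p=2(1+t)\log\frac{(1+t)^{p/2}K_p(\mu_0,R)}{A_{1+t}(\mu_0)}. \tag{3}
$$
By (2), $\lambda_p\ge0$, and $F_s$ can be replaced by $A_s$ when $R=\infty$. Taking $t=0$ and $R=\infty$ gives the noncentrality in (1).

## 3. A finite-sample test for model misspecification

Fix $\alpha\in(0,1)$. For $q>0$ and $W\sim\chi^2_q(\lambda)$, let $c_0(q,\lambda)$ be the $1-\alpha$ quantile of $W$. For $t>0$ let
$$
c_t(q,\lambda)=-2t\log E\{e^{-W/(2t)}\mid W>c_0(q,\lambda)\}.
$$
This exceeds $c_0(q,\lambda)$ and tends to it as $t\to0$. For example, $c_t(2,0)=c_0(2,0)+2t\log(1+1/t)$. We set $c_t(q,\infty)=\infty$ and write $\gamma(R)=2\,\mathrm{pr}(\chi^2_k>R^2)$, with $\gamma(\infty)=0$. All proofs are in the Appendix.

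**Theorem 1.** *Let $X\sim N(\mu_0,I_k)$, $t\ge0$, $0\le p<k$ and $0<R\le\infty$. Suppose that $\lambda_p<\infty$, and let $W\sim\chi^2_{k-p}(\lambda_p)$.*

*(i) If $t=0$, then for every $c\ge0$,*
$$
\mathrm{pr}\{\mathcal J_0(X)>c\}\le\mathrm{pr}(W>c)+\gamma(R).
$$

*(ii) If $t>0$, then*
$$
\mathrm{pr}\{\mathcal J_t(X)>c_t(k-p,\lambda_p)\}\le\alpha+\gamma(R).
$$

*(iii) If $t>0$ and $R=\infty$, then for every continuous convex function $\psi$ on $[0,1]$,*
$$
E\,\psi\left\{\frac{A_t(X)}{t^{p/2}K_p(\mu_0,\infty)}\right\}\le E\,\psi\{e^{-W/(2t)}\}.
$$

These are frequentist statements at a fixed $\mu_0$, which is not drawn from the prior. In part (i) the prior is only a device, and any measure on $M$ may be used in its place. Part (iii) concerns the prior predictive density, the checking statistic of Box (1980). It says that, after normalization, this density is no more variable than in a linear model. The passage from a convex ordering to a tail bound follows Meng (1994).

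Theorem 1 guards against over-rejection. The next result gives a condition under which the chi-squared approximation is accurate in both directions, with no enlargement of the critical value.

**Theorem 2.** *Let $X\sim N(\mu_0,I_k)$, $0<t\le1$, $0\le p<k$, $0<R<\infty$ and $0<\omega\le1$. Suppose that the largest and smallest values of $s^{-p/2}F_s(x)$, over $t\le s\le1+t$ and $\|x-\mu_0\|\le R$, have ratio at most $e^\omega$. Put $\lambda^*=\mathcal J_{1+t}(\mu_0)$. Then*
$$
\sup_{c\ge1}\left|\mathrm{pr}\{\mathcal J_t(X)>c\}-\mathrm{pr}\{\chi^2_{k-p}(\lambda^*)>c\}\right|\le8\omega\log(30/\omega)+\gamma(R).
$$

With $t=1$, this is a finite-sample counterpart of the limit theorem of Ramírez-Hassan and Frazier (2022). The conditions on the binding function and the prior are replaced by the two numbers $\omega$ and $\lambda^*$.

The noncentrality (3) depends on the unknown $\mu_0$. We maximize it over a confidence set, in the manner of Berger and Boos (1994), and then choose the most favourable $p$. The constant $\varepsilon$ below allows for non-Gaussian summaries.

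**Algorithm 1.** Fix $t\ge0$ and $0\le\varepsilon<R<\infty$.

1. Let $\mathcal C=\{m\in M:\|m-X\|\le R\}$. If $\mathcal C$ is empty, reject $\mathrm H_0$ and stop.
2. For $0\le p<k$, calculate
$$
\hat\lambda_p=2(1+t)\log\frac{(1+t)^{p/2}K_p(X,2R)}{\min_{m\in\mathcal C}A_{1+t}(m)}.
$$
3. Put $\hat c=\inf_{0\le p<k}c_t(k-p,\hat\lambda_p)$. If $t=0$, replace $\hat c$ by $\min\{\hat c,c_0(k,0)\}$.
4. Reject $\mathrm H_0$ if $\mathcal J_t(X)^{1/2}>\hat c^{1/2}+\varepsilon$.

**Theorem 3.** *Suppose that $X$ can be coupled with $Z\sim N(0,I_k)$ so that*
$$
\mathrm{pr}(\|X-\mu_0-Z\|>\varepsilon)\le\delta. \tag{4}
$$
*For every binding function and prior, Algorithm 1 rejects with probability at most $\alpha+\delta+\gamma(R-\varepsilon)$ under $\mathrm H_0$. It rejects with probability at least $1-\delta-\gamma(R-\varepsilon)$ if $\mu_0$ is at distance $2R$ or more from $M$.*

For Gaussian summaries with covariance $V/n$, we can take $\varepsilon=\delta=0$. If $k$ is fixed and $X-\mu_0$ converges in distribution to $N(0,I_k)$, Skorokhod's representation gives (4) with $\varepsilon,\delta\to0$. These sequences depend only on the law of the observed summaries. Size control is therefore uniform over binding functions and priors, including those that vary with $n$.

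If the covariance is unknown, one can reject when the algorithm rejects for every $V$ in a confidence set. The non-coverage probability of that set is then added to the bound on the size.

The measure $\Pi$ may be the empirical measure of a reference table, with any weights that do not depend on the data. With $t>0$, the integrals are then finite sums, and Theorem 3 holds conditionally on the table with no Monte Carlo error. We treat $b$ as known, and we do not analyse the cost of computing the extrema in step 2.

The protection given by Theorem 3 has no asymptotic cost in regular models. Assumption 1 in the Appendix lists the usual conditions, under which $n^{1/2}\{\eta(y)-b_0\}$ has limiting covariance $V_0$. Let $\mathcal J^*$ be the squared length of the component of $X-\mu_0$ orthogonal to the columns of $V^{-1/2}\nabla_\theta b(\theta_0)$. This is the leading term of the statistic of Ramírez-Hassan and Frazier (2022).

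**Corollary 1.** *Suppose that Assumption 1 holds and that $V$ is nonrandom, with $V\to V_0$ as $n\to\infty$.*

*(i) For $p=k_\theta$ and fixed $t\in(0,1]$ and $R<\infty$, the ratio condition of Theorem 2 holds with $\omega\to0$, and $\lambda^*\to0$.*

*(ii) Let $t\to0$, $R\to\infty$ and $R=o(n^{1/2})$. Let $\varepsilon\to0$ slowly enough that (4) holds with $\delta\to0$. Then, with probability tending to one, Algorithm 1 agrees with the test that rejects when $\mathcal J^*>c_0(k-k_\theta,0)$.*

The two tests therefore also agree under contiguous alternatives. Algorithm 1 depends on the model only through $M$ and the law of $\mu(\theta)$. Hence the corollary extends to an unidentified model that has a regular reparametrization of lower dimension. The user need not know that reparametrization or its dimension.

## 4. Examples

Throughout this section $X\sim N(\mu_0,I_k)$ and $R=\infty$.

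### 4.1 A simple linear example

Let $p$ be an integer, and let the prior induce Lebesgue measure on an affine subspace $M$ of dimension $p$. Then
$$
A_s(x)=(2\pi s)^{p/2}\exp\{-\mathcal J_0(x)/(2s)\},\qquad \mathcal J_s=\mathcal J_0,\qquad F_s(x)=(2\pi s)^{p/2}.
$$
Thus $\lambda_p$ is the squared distance from $\mu_0$ to $M$. Parts (i) and (iii) of Theorem 1 hold with equality for every $\mu_0$.

The bound is also sharp under the null hypothesis. Add $\mu_0$ to the model as a point of prior mass zero, which leaves $\lambda_p$ unchanged. The statistic $\mathcal J_0(X)$ becomes the minimum of a $\chi^2_{k-p}(\lambda_p)$ variable and $\|X-\mu_0\|^2$. The latter diverges as $p\to\infty$ with $k-p$ and $\lambda_p$ fixed. So for integer $k-p$, no smaller bound in terms of $k-p$ and $\lambda_p$ alone is possible.

### 4.2 A binding function with kinks

Let $\mu(\theta)=\{\theta,h(\theta)\}$ for $\theta\in\mathbb R^p$, with $h$ measurable and a flat prior. Then $A_s(x)\le(2\pi s)^{p/2}$. At $\mu_0=\mu(\theta_0)$, inequality (1) therefore holds with
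$$
\lambda\le-2\log E\exp\{-\|h(\theta_0+U)-h(\theta_0)\|^2/2\},\qquad U\sim N(0,I_p).
$$
This bound is small whenever $h$ is nearly constant on most of a neighbourhood of $\theta_0$ that carries most of the Gaussian mass, however $h$ behaves elsewhere.

If $h$ has Lipschitz constant $L$, then $\lambda\le p\log(1+L^2)$ for every $\theta_0$. For $k=2$, $p=1$ and $L=1/2$, a valid 5% critical value is $4.67$, compared with $5.99$ from $\chi^2_2$. Curvature is unbounded at a kink, so bounds based on curvature give no improvement there.

### 4.3 A binding function of fractional dimension

The exponent $p$ need not be an integer. This identifies the degrees of freedom of rough models.

**Corollary 2.** *Let $M$ be compact, with Hausdorff dimension $d_H$ and upper box-counting dimension $d_B$, and let $0<q\le k$. If $q>k-d_H$, there is a finite $\lambda$ such that $\mathcal J_0(X)\le_{\rm st}\chi^2_q(\lambda)$ for every $\mu_0\in M$. If $q<k-d_B$, no finite $\lambda$ has this property for any $\mu_0$.*

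In this sense a scalar parameter whose binding function traces a von Koch curve accounts for $\log4/\log3$ degrees of freedom.

### 4.4 A normal mean with a normal prior

This example shows that $c_t$ cannot in general be replaced by $c_0$ in Theorem 1(ii). Take $k=1$, $t=1$, $\mu_0=0$ and $\mu(\theta)\sim N(0,a)$. Then
$$
A_s(x)=\{s/(s+a)\}^{1/2}\exp[-x^2/\{2(s+a)\}].
$$
For $p=a/(a+2)$, the function $s^{-p/2}A_s(0)$ increases on $(0,2]$, so $\lambda_p=0$. The statistic is $\mathcal J_1(X)=X^2/(1+a)^2$, whereas $c_0\{2/(a+2),0\}$ is exponentially small in $a$. The uncorrected test thus has size tending to one as $a\to\infty$. We do not know whether $c_t$ is the smallest valid correction.

## Appendix

### A.1 Regularity conditions for Corollary 1

The following assumption is used only in Corollary 1.

**Assumption 1.** The model does not depend on $n$, and $\Theta\subseteq\mathbb R^{k_\theta}$ with $1\le k_\theta<k$. In addition:

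(i) $b_0=b(\theta_0)$ for an interior point $\theta_0$, and $\inf_{\|\theta-\theta_0\|\ge r}\|b(\theta)-b_0\|>0$ for every $r>0$;

(ii) $b$ is continuously differentiable near $\theta_0$, and $\nabla_\theta b(\theta_0)$ has rank $k_\theta$;

(iii) $\Pi$ is a probability measure with a density that is positive and continuous at $\theta_0$;

(iv) $n^{1/2}\{\eta(y)-b_0\}$ converges in distribution to $N(0,V_0)$, with $V_0$ positive definite.

### A.2 Preliminary results

We first prove (2). The left inequality is immediate. For the right, write $E_s$ for expectation under $\Pi_s(\cdot\mid x)$, and put $\bar\mu=\bar\mu_s(x)$. By Jensen's inequality,
$$
\frac{A_s(\bar\mu)}{A_s(x)}=E_s\exp\left(\frac{\|x-\mu\|^2-\|\bar\mu-\mu\|^2}{2s}\right)\ge\exp\left(\frac{\|x-\bar\mu\|^2}{2s}\right).
$$

Next, let $w_u$ be the $u$ quantile of $\chi^2_q(\lambda)$. For $t>0$,
$$
\exp\{-c_t(q,\lambda)/(2t)\}=\alpha^{-1}\int_{1-\alpha}^1e^{-w_u/(2t)}\,\mathrm du .
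$$
Hence $c_t(q,\lambda)$ increases with $\lambda$. Also, for $0<\alpha'<\alpha$,
$$
w_{1-\alpha}\le c_t(q,\lambda)\le w_{1-\alpha'}+2t\log\{\alpha/(\alpha-\alpha')\}. \tag{A1}
$$

From now on $q=k-p$. Call a function $\varphi$ on $[0,\infty)$ admissible if it is twice continuously differentiable and $\varphi$, $\varphi'$ and $\varphi''$ are bounded. For $r>0$ and $y\ge0$, define the squared Bessel semigroup
$$
Q^q_r\varphi(y)=E\varphi\{r\chi^2_q(y/r)\}=\sum_{j\ge0}e^{-y/(2r)}\frac{\{y/(2r)\}^j}{j!}E\varphi(r\chi^2_{q+2j}).
$$

**Lemma 1.** *Let $\varphi$ be admissible and $g(r,y)=Q^q_r\varphi(y)$. With primes denoting derivatives in $y$,*
$$
g'=Q_r^{q+2}\varphi',\qquad g''=Q_r^{q+4}\varphi'',\qquad g'+2rg''=Q_r^{q+4}\varphi',\qquad \partial_rg=qg'+2yg''.
$$
*Moreover, $g(r,\cdot)\to\varphi$ locally uniformly as $r\to0$.*

*Proof.* Differentiating the Poisson weights gives $2rg'=Q_r^{q+2}\varphi-Q_r^q\varphi$. The variable $r\chi^2_2$ is exponential with mean $2r$, so
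$$
E\varphi(a+r\chi^2_2)-\varphi(a)=2rE\varphi'(a+r\chi_2^2)\qquad(a\ge0).
$$
These two facts give the first identity. Applying them to $\varphi'$, with $q+2$ in place of $q$, gives the second and third.

For the fourth, use $E\{\chi^2_\nu\varphi'(r\chi^2_\nu)\}=\nu E\varphi'(r\chi^2_{\nu+2})$ with $\nu=q+2j$. Differentiating the series in $r$ yields
$$
\partial_rg=-(y/r)g'+qQ_r^{q+2}\varphi'+(y/r)Q_r^{q+4}\varphi'=qg'+2yg''.
$$
The last claim holds because $r\chi^2_q(y/r)$ has mean $y+qr$ and variance $2qr^2+4ry$. ∎

Fix $t\ge0$, $R<\infty$ and a finite constant $K\ge K_p(\mu_0,R)$. Let $D$ be the closed ball of radius $R$ about $\mu_0$. For $s>0$ define
$$
S_s(x)=2s\log\frac{Ks^{p/2}}{A_s(x)},\qquad \ell_s(x)=\log\frac{Ks^{p/2}}{F_s(x)},
$$
and put $S_0=\mathcal J_0$. For $s>0$ these functions are smooth in $(s,x)$, and $\nabla S_s(x)=2\{x-\bar\mu_s(x)\}$. Thus
$$
S_s=\mathcal J_s+2s\ell_s,\qquad\|\nabla S_s\|^2=4\mathcal J_s. \tag{A2}
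$$
By the choice of $K$, we have $\ell_s\ge0$ on $D$ for all positive $s\in[t,1+t]$. It follows that $\mathcal J_s\le S_s$ on $D$, and that $S_s^{1/2}$ is Lipschitz on $D$ with constant 1. Both conclusions also hold for $s=0$.

Let $B$ be a standard Brownian motion in $\mathbb R^k$. Let $\tau$ be the first time at which $\|B_u\|=R$, and let $G=\{\tau>1\}$. Lévy's maximal inequality gives $\mathrm{pr}(G^c)\le\gamma(R)$. For $0\le u<1$ put
$$
Y_u=S_{1+t-u}(\mu_0+B_u),\qquad L_u=\ell_{1+t-u}(\mu_0+B_u).
$$
Both processes are nonnegative up to time $\tau$. If $K=K_p(\mu_0,R)$, then $Y_0=\lambda_p$.

**Lemma 2.** *Let $\varphi$ be admissible, $0<v<1$ and $\sigma=\min(v,\tau)$. With $g$ as in Lemma 1,*
$$
Eg(1-\sigma,Y_\sigma)=E\varphi\{\chi^2_q(Y_0)\}-2E\int_0^\sigma L_u\,Q^{q+4}_{1-u}(\varphi'+2t\varphi'')(Y_u)\,\mathrm du. \tag{A3}
$$

*Proof.* The function
$$
f(s,x)=s^{-k/2}A_s(x)=Ks^{-q/2}\exp\{-S_s(x)/(2s)\}
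$$
is a mixture of heat kernels, so $\partial_sf=\Delta f/2$. Multiplying this equation by $2s/f$ gives
$$
-q-\partial_sS_s+\frac{S_s}{s}=-\frac{\Delta S_s}2+\frac{\|\nabla S_s\|^2}{4s}.
$$
By (A2), this is
$$
\Delta S_s/2-\partial_sS_s=q-2\ell_s .
$$
Write $r=1-u$ and $s=t+r$. Itô's formula shows that $Y$ has drift $q-2L_u$ and quadratic variation rate $4(Y_u-2sL_u)$. The drift of $g(1-u,Y_u)$ is therefore
$$
-\partial_rg+(q-2L_u)g'+2(Y_u-2sL_u)g''=-2L_u(g'+2sg''),
$$
where we used the last identity of Lemma 1. By the second and third identities,
$$
g'+2sg''=(g'+2rg'')+2tg''=Q_r^{q+4}(\varphi'+2t\varphi'').
$$
Up to time $\sigma$, the pair $(r,B_u)$ stays in a compact set on which $r>0$. All integrands are then bounded, and the stochastic integral has mean zero. ∎

### A.3 Proofs of the main results

*Proof of Theorem 1.* First let $R<\infty$ and $K=K_p(\mu_0,R)$, and realize $X$ as $\mu_0+B_1$. Let $\varphi\ge0$ be admissible with $\varphi'+2t\varphi''\ge0$. The integral in (A3) is nonnegative, and so is $g$. Hence
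$$
E\{g(1-v,Y_v)1_G\}\le E\varphi(W).
$$
We now let $v\to1$. If $t>0$, then $g(1-v,Y_v)\to\varphi\{S_t(X)\}$ on $G$.

If $t=0$, then $\|x-\mu(\theta)\|^2\ge\mathcal J_0(x)$ gives $A_s(x)\le A_1(x)\exp\{-(1-s)\mathcal J_0(x)/(2s)\}$ for $s\le1$. Therefore
$$
S_s(x)\ge(1-s)\mathcal J_0(x)+2s\log\{Ks^{p/2}/A_1(x)\},
$$
and $\liminf Y_v\ge S_0(X)$. In this case $\varphi$ and $g(r,\cdot)$ are nondecreasing, so $\liminf g(1-v,Y_v)\ge\varphi\{S_0(X)\}$ on $G$.

In both cases Fatou's lemma gives
$$
E[\varphi\{S_t(X)\}1_G]\le E\varphi(W). \tag{A4}
$$
For $R=\infty$, apply this argument on finite balls with $K=K_p(\mu_0,\infty)$, and let the radius grow. Then (A4) holds with $G$ the whole sample space.

If $t=0$, take nondecreasing admissible functions increasing to the indicator of $(c,\infty)$. This gives $\mathrm{pr}\{S_0(X)>c,\ G\}\le\mathrm{pr}(W>c)$, which proves (i).

If $t>0$, take $\varphi(y)=\psi\{e^{-y/(2t)}\}$, with $\psi$ smooth, convex and nonnegative on $[0,1]$. Then
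$$
\varphi'(y)+2t\varphi''(y)=(2t)^{-1}e^{-y/t}\psi''\{e^{-y/(2t)}\}\ge0 .
$$
By uniform approximation, (A4) holds for every continuous convex $\psi\ge0$. When $R=\infty$ a constant can be added to $\psi$, and (iii) follows.

Finally, put $w=c_0(q,\lambda_p)$ and $c=c_t(q,\lambda_p)>w$, and take
$$
\varphi(y)=\{e^{-w/(2t)}-e^{-y/(2t)}\}_+ .
$$
The definition of $c_t$ gives $E\varphi(W)=\alpha\varphi(c)$. Since $\varphi$ is nondecreasing and $\varphi(c)>0$, (A4) implies
$$
\mathrm{pr}\{S_t(\mu_0+B_1)>c_t(q,\lambda_p),\ G\}\le\alpha. \tag{A5}
$$
On $G$ we have $\mathcal J_t(X)\le S_t(X)$, which proves (ii). The proof of (i) shows that (A5) also holds for $t=0$. ∎

*Proof of Theorem 2.* The bound exceeds 1 if $\omega>1/2$, so assume $\omega\le1/2$. Take $K=K_p(\mu_0,R)$, $X=\mu_0+B_1$ and $W\sim\chi^2_q(\lambda_p)$. Then $0\le\ell_s\le\omega$ on $D$ for $t\le s\le1+t$. By (A2),
$$
S_t-2\omega\le\mathcal J_t\le S_t\ \text{ on }D,\qquad0\le\lambda_p-\lambda^*\le4\omega .
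$$

We need two density bounds. For $\nu\ge2$, the $\chi^2_\nu$ density $f_\nu$ is unimodal with mode $\nu-2$, so $|y-\nu+2|f_\nu(y)\le1$. Since $f_\nu'(y)=f_\nu(y)(\nu-2-y)/(2y)$, we obtain $|f'_\nu(y)|\le1/(2y)$.

By scaling and mixing, the density $f$ of $r\chi^2_{q+4}(\lambda)$ satisfies $|f'|\le1/r$ on $[1/2,\infty)$, whatever the value of $\lambda$. For $y\ge1/2$ it follows that
$$
1\ge\int_0^\infty\{f(y)-a/r\}_+\,\mathrm da=rf(y)^2/2,
$$
so $f(y)\le(2/r)^{1/2}$.

Let $\varphi$ be an admissible nondecreasing function that rises from 0 to 1 on an interval of length $\omega$ contained in $[1/2,\infty)$, with $|\varphi''|\le8/\omega^2$. The density bounds and integration by parts give
$$
|Q_r^{q+4}\varphi'|\le(2/r)^{1/2},\qquad|Q_r^{q+4}\varphi''|\le\min(1/r,\,8/\omega^2).
$$
The last term of (A3) is thus bounded in absolute value by
$$
2\omega\left[2^{3/2}+2\{1+\log(8/\omega^2)\}\right]\le\zeta,\qquad\zeta=18\omega+8\omega\log(1/\omega).
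$$
Let $v\to1$ in (A3). Since $0\le g\le1$, we obtain
$$
E\varphi(W)-\zeta-\gamma(R)\le E[\varphi\{S_t(X)\}1_G]\le E\varphi(W)+\zeta .
$$
Choose $\varphi$ to rise on $[c-\omega,c]$ for an upper bound, and on $[c+2\omega,c+3\omega]$ for a lower bound. This gives
$$
\mathrm{pr}(W>c+3\omega)-\zeta-\gamma(R)\le\mathrm{pr}\{\mathcal J_t(X)>c\}\le\mathrm{pr}(W>c-\omega)+\zeta+\gamma(R).
$$

The density of $W$ is at most 2 on $[1/2,\infty)$. Indeed $f_\nu\le1/2$ for $\nu\ge2$, while for $\nu<2$ the density is decreasing and so $f_\nu(y)\le1/y$. Removing the shifts in $c$ therefore costs at most $6\omega$.

By the Poisson mixture representation, the derivative of a tail probability with respect to the noncentrality is half a difference of two probabilities. Replacing $\lambda_p$ by $\lambda^*$ thus costs at most $2\omega$. The result follows because $\zeta+8\omega\le8\omega\log(30/\omega)$. ∎

*Proof of Theorem 3.* Enlarge the probability space to carry a Brownian motion with $B_1=Z$. Let $G'$ be the event on which
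$$
\sup_{u\le1}\|B_u\|<R-\varepsilon,\qquad\|X-\mu_0-Z\|\le\varepsilon .
$$
Its probability is at least $1-\delta-\gamma(R-\varepsilon)$, and $G'\subseteq G$. On $G'$ we have $\|X-\mu_0\|<R$. If $\mu_0$ is at distance $2R$ or more from $M$, then $\mathcal C$ is empty on $G'$. This proves the second claim.

Now let $\mu_0\in M$. On $G'$ we have $\mu_0\in\mathcal C$, and $D$ lies in the ball of radius $2R$ about $X$. Hence $\hat\lambda_p\ge\lambda_p$ for every $p$. It follows that $\hat c\ge\inf\Gamma$ on $G'$, where $\Gamma$ is the nonrandom set of values $c_t(k-p,\lambda_p)$, together with $c_0(k,0)$ when $t=0$.

We claim that every $c\in\Gamma$ satisfies
$$
\mathrm{pr}\{\mathcal J_t(X)^{1/2}>c^{1/2}+\varepsilon,\ G'\}\le\alpha. \tag{A6}
$$
This is trivial if $c=\infty$. If $c=c_t(k-p,\lambda_p)$ is finite, define $S_t$ with this $p$ and $K=K_p(\mu_0,R)$. Both $X$ and $\mu_0+Z$ lie in $D$ on $G'$, so
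$$
\mathcal J_t(X)^{1/2}\le S_t(X)^{1/2}\le S_t(\mu_0+Z)^{1/2}+\varepsilon,
$$
and (A5) applies. If $t=0$ and $c=c_0(k,0)$, use $\mathcal J_0(X)^{1/2}\le\|Z\|+\varepsilon$ instead.

The events in (A6) increase as $c$ decreases, so (A6) also holds at $c=\inf\Gamma$. The probability of rejecting on $G'$ is therefore at most $\alpha$. ∎

*Proof of Corollary 1.* Put $p=k_\theta$ and translate so that $\mu_0=0$. Let $R_n$ be the radius in part (ii); for part (i), take any $R_n\to\infty$ with $R_n=o(n^{1/2})$. Choose $\rho_n=o(n^{1/2})$ with $\rho_n/(R_n+\log n)\to\infty$.

Let $T$ be the column space of $V^{-1/2}\nabla_\theta b(\theta_0)$. Write $P$ for the orthogonal projection on $T$, and $x^\perp=x-Px$. Use the coordinate
$$
u=n^{1/2}V^{-1/2}\nabla_\theta b(\theta_0)(\theta-\theta_0)\in T .
$$
On the set $\{\|u\|\le\rho_n\}$, Assumption 1 gives $\mu=u+e(u)$, where $e(0)=0$ and $e$ has Lipschitz constant $a_n\to0$. On the same set, $u$ has prior density $\{1+o(1)\}(2\pi)^{-p/2}\kappa_n$, with $\kappa_n$ of exact order $n^{-p/2}$. Off this set, $\|\mu\|\ge\rho_n/2$ for large $n$.

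We first bound the acceptance rates, uniformly in $0<s\le4$. If $\|x\|\le\rho_n/4$, the region $\|u\|>\rho_n$ contributes at most $\exp\{-\rho_n^2/(32s)\}=o(\kappa_ns^{p/2})$ to $A_s(x)$. On the remaining region, $\|x-\mu\|\ge\|Px-u-Pe(u)\|$, and the map $u\mapsto u+Pe(u)$ is bi-Lipschitz with constants $1\pm a_n$. A change of variables gives
$$
A_s(x)\le\{1+o(1)\}\kappa_ns^{p/2}\qquad(\|x\|\le\rho_n/4). \tag{A7}
$$
Any $m\in M$ with $\|m\|\le3R_n$ is the image of some $u_m$ with $\|u_m\|\le4R_n$. Since $\|\mu-m\|\le(1+a_n)\|u-u_m\|$ for $\|u\|\le\rho_n$,
$$
A_s(m)\ge\{1-o(1)\}\kappa_ns^{p/2}\qquad(m\in M,\ \|m\|\le3R_n). \tag{A8}
$$

Because $\Pi$ is a probability measure, (2) gives $F_s\le1$. For $\|x\|\le3R_n$ we therefore have
$$
\mathcal J_s(x)\le-2s\log A_s(x)\le(3R_n+1)^2-8\log\Pi(\|\mu\|\le1)=o(\rho_n^2).
$$
Thus $\|\bar\mu_s(x)\|\le\rho_n/4$ for large $n$. By (2) and (A7), there is a constant $K=\{1+o(1)\}\kappa_n$ that bounds $s^{-p/2}F_s(x)$ for all $\|x\|\le3R_n$ and $s\le4$. Since $\mathrm{pr}(\|X\|\le R_n)\to1$, this bound and (A8) show that $\hat\lambda_p\to0$ in probability in part (ii).

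Define $S_s$ and $\ell_s$ with this $K$. The next estimates are uniform over bounded $x$ and $0<s\le2$. The representation of $\mu$ gives $\mathcal J_0(x)=\|x^\perp\|^2+o(1)$. By (A8), $S_s=o(1)$ at a point of $M$ nearest to $x$. The Lipschitz property of $S_s^{1/2}$ then gives
$$
\mathcal J_s(x)\le S_s(x)\le\|x^\perp\|^2+o(1).
$$
For the reverse bound, Jensen's inequality yields
$$
E_s\|x-\mu\|^2\le4s\log\{A_{2s}(x)/A_s(x)\}\le2S_s(x)+2sp\log2=O(1).
$$
For every $\theta$ we have $\|\mu^\perp\|\le2a_n\|\mu\|+2\|\mu\|^2/\rho_n$. Hence $\bar\mu_s(x)^\perp\to0$, and $\mathcal J_s(x)\ge\|x^\perp\|^2-o(1)$. We conclude that
$$
\mathcal J_s(x)=\|x^\perp\|^2+o(1),\qquad S_s(x)-\mathcal J_s(x)=o(1). \tag{A9}
$$

For fixed $t>0$, (A2) and (A9) give $\ell_s(x)\to0$ uniformly over $t\le s\le1+t$ and bounded $x$. They also give $\mathcal J_{1+t}(0)\to0$. This proves (i).

For (ii), we have $\mathcal J_t(X)=\mathcal J^*+o_P(1)$, and $\mathcal J^*$ converges in distribution to $\chi^2_{k-p}$. By (A1) and $\hat\lambda_p\to0$,
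$$
\hat c\le c_0(k-p,0)+o_P(1).
$$
So the probability that the test based on $\mathcal J^*$ rejects while Algorithm 1 does not tends to zero. The rejection probability of the former tends to $\alpha$. That of the latter is at most $\alpha+o(1)$ by Theorem 3. The probability of the opposite disagreement therefore also tends to zero. ∎

*Proof of Corollary 2.* Let $p=k-q<d_H$, so that $M$ has positive $p$-dimensional Hausdorff measure. Frostman's lemma (Mattila, 1995, Theorem 8.8) provides a probability measure on $M$ and a constant $C$ such that every ball of radius $r$ has mass at most $Cr^p$. With this measure as the prior,
$$
A_s(x)\le\int_0^\infty Cr^p\,\frac rs\,e^{-r^2/(2s)}\,\mathrm dr=C's^{p/2}.
$$
Also $A_1(\mu_0)\ge\exp\{-\mathrm{diam}(M)^2/2\}$ for every $\mu_0\in M$. The first claim now follows from (1).

For the second claim, the density of $X$ is bounded. Hence $\mathrm{pr}\{\mathcal J_0(X)\le r^2\}$ is at most a constant times the volume of the $r$-neighbourhood of $M$. As $r\to0$, this volume is at most $r^{k-d_B-o(1)}$. For finite $\lambda$, the probability $\mathrm{pr}\{\chi^2_q(\lambda)\le r^2\}$ is of exact order $r^q$. Stochastic domination therefore requires $q\ge k-d_B$. ∎
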